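# A GLOBALLY CONVERGENT STABILIZED SQP METHOD: THE EXACT WORST-CASE RATE IS LINEAR

Claude

*Autonomous unpublished manuscript*

**Abstract**

The stabilized sequential quadratic programming (SQP) method `pdSQP2` of Gill, Kungurtsev and Robinson was designed to converge superlinearly under second-order sufficiency, without a constraint qualification or strict complementarity. It is shown that, in exact arithmetic, its worst-case local rate in this setting is linear, with root-convergence factor exactly $1/\sqrt2$. The upper bound holds near any KKT pair that satisfies second-order sufficiency, provided that the convexification is uniform and only adds curvature, and that the multiplier safeguard is inactive. The bound is attained on a strictly convex quadratic program with three variables and a unique multiplier. This contradicts the superlinear convergence theorem of the 2014 report in which the method is analyzed.

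With exact Hessians, the bound is attained on *every* strictly convex quadratic program for which the Jacobian of the free variables is nonzero and gains rank when the weakly active columns are appended. For such problems, the limiting proportion of nearby starting points that give linear convergence is at least one half, and is one if the multiplier is unique. If no rank is gained, convergence is superlinear. One additional acceptance test restores R-superlinear convergence without a rank condition.

**Key words.** Nonlinear programming, stabilized SQP, degeneracy, active-set methods, rate of convergence, lower bounds.

**AMS subject classifications.** 49M37, 65K05, 90C30, 90C55

## 1. Introduction

The subject of this paper is the rate at which algorithm `pdSQP2` of Gill, Kungurtsev and Robinson [3] solves the problem

$$
\text{(NP)}\qquad \underset{x\in\mathbb R^n}{\text{minimize}}\ f(x)\quad\text{subject to}\quad c(x)=0,\quad x\ge0,
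$$

where $c:\mathbb R^n\to\mathbb R^m$. The algorithm extends the regularized SQP method of Gill and Robinson [5]. It chooses between a *global* direction, which solves a convexified quadratic program (QP), and a *local* direction, which is a stabilized Newton step with the estimated active bounds held as equalities. The local direction may be accepted even when some bound multipliers are slightly negative. Theorem 4.4 of [3] states that the iterates converge superlinearly under second-order sufficiency. (Everything said here about [3] concerns the report of June 2014. It has not been compared with the revised version [4].)

Conventional stabilized SQP, introduced by Wright [12] and developed by Hager [6], converges quadratically under second-order sufficiency alone if a suitable solution of a possibly indefinite QP is used (Fernández and Solodov [2]). If the multiplier is also unique, so does ordinary SQP (Bonnans [1]). The familiar examples of linear convergence involve critical multipliers, at which second-order sufficiency fails (Izmailov and Solodov [9]). Recently, Wu, Wang and Hu [15] showed that the primal iterates of conventional stabilized SQP need not converge Q-superlinearly under second-order sufficiency. In their example the primal-dual iterates still converge quadratically.

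Identified inequalities are also treated as equalities by Izmailov and Solodov [8] and Wright [14]. It is known that this reduction discards the sign restrictions on the multipliers. Wright [13] uses linear programs to keep the multiplier estimate away from the relative boundary of the multiplier set. The question considered here is what the reduction costs in `pdSQP2`, which has no such adjustment. The results, which hold under Assumptions 3.1 and 3.2 below, are as follows.

- **Upper bound.** Locally, the iterates converge with root factor at most $1/\sqrt2$. If the weakly active columns of the Jacobian lie in the span of the free columns, then convergence is Q-superlinear (Theorem 3.1).

- **Necessity of the rank condition.** If this condition fails and the Lagrangian Hessian is positive definite, then Q-superlinear convergence fails on an open set of starting points (Theorem 4.1(i)).

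- **Matching lower bound.** In that case, if the free columns are not all zero, the factor $1/\sqrt2$ is attained on every QP solved with exact Hessians, and on nonlinear problems that satisfy a coupling condition. This holds for all admissible parameter values, and the primal rate is linear as well. The limiting proportion of such starting points is determined exactly (Theorem 4.1 and Corollary 4.1).

- **A remedy.** One extra test, which requires no additional subproblem, gives R-superlinear convergence without the rank condition (Theorem 5.1).

Section 2 describes the algorithm. Sections 3 and 4 give the upper and lower bounds, and Section 4.3 gives an explicit counterexample to [3, Lemma 4.7 and Theorem 4.4]. Section 5 concerns the modified test.

### 1.1. Notation and terminology

Norms are Euclidean. The gradient of $f$ is $g$, the Jacobian of $c$ is $J$, and $H(x,y)$ is the Hessian of $f-y^Tc$ with respect to $x$. For $v=(x,y)$, let

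$$
z(v)=g(x)-J(x)^Ty,\qquad r(v)=\|(c(x),\min(x,z(v)))\|.
$$

Throughout, $v^*=(x^*,y^*)$ is a KKT pair, i.e., $r(v^*)=0$, and $J^*=J(x^*)$, $H^*=H(v^*)$. The set $\mathcal A=\{i:x_i^*=0\}$ is split into $\mathcal A_+$, on which $z_i(v^*)>0$, and $\mathcal A_0$, on which $z_i(v^*)=0$. The complement of $\mathcal A$ in $\{1,\dots,n\}$ is $\mathcal F$. An index set used as a subscript selects components of a vector, columns of $J$, or a principal submatrix of $H$.

The relation $a\lesssim b$ means $a\le Cb$ near $v^*$, with $C$ depending only on the problem and the fixed parameters, and $a\asymp b$ means $a\lesssim b\lesssim a$. A quantity is $o(b)$ if its ratio to $b$ tends to zero uniformly as the neighborhood of $v^*$ shrinks. The *root factor* of a sequence $v_k\to v_\infty$ is $\limsup_k\|v_k-v_\infty\|^{1/k}$. It is zero for every superlinearly convergent sequence.

## 2. The Algorithm

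This section records the properties of [3, Algorithm 5] that are needed. Arithmetic is exact and the stopping tests are omitted. It is assumed that $r_k=r(v_k)>0$, since otherwise a KKT pair has been found. The fixed parameters satisfy

$$
\nu,\ \epsilon_a,\ \mu_0,\ y_{\max}>0,\qquad \beta,\gamma\in(0,1),\qquad 0<\lambda<\min(\gamma,1-\gamma),\qquad 0<\gamma_s<\tfrac12 .
$$

The regularization parameter $\mu_k^R$ of [3] is written $\mu_k$. Every iterate has $x_k\ge0$.

### 2.1. Classification of the iterates

The active set is estimated by

$$
\mathcal A_\epsilon(v,\mu)=\{i:x_i\le\min(\epsilon_a,\max(\mu,r(v)^\gamma))\}.
$$

Iteration $k$ first tests whether $H+J^TJ/\mu_{k-1}$ is positive semidefinite on the variables outside $\mathcal A_\epsilon(v_k,\mu_{k-1})$. If this *curvature test* is passed, negative curvature plays no part in the iteration. Only this case will arise.

Let $\phi_V=\|c\|+\beta\|\min(x,z)\|$ and $\phi_O=\beta\|c\|+\|\min(x,z)\|$. The algorithm keeps two positive thresholds $\Phi_k^V$ and $\Phi_k^O$. If $\phi_V(v_k)\le\frac12\Phi_k^V$, then $\Phi^V$ is halved. Otherwise, if $\phi_O(v_k)\le\frac12\Phi_k^O$, then $\Phi^O$ is halved. In either case $k$ is a *V-O index*, and

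$$
y_k^E=y_k,\qquad \mu_k=\min(\mu_0,r_k^\gamma).
$$

At any other index the thresholds are unchanged, and one of two updates is made:

- (M) $y_k^E$ is $y_k$ clipped to $[-y_{\max},y_{\max}]^m$, and $\mu_k=\min(\frac12\mu_{k-1},r_k^\gamma)$;
- (F) $y_k^E=y_{k-1}^E$ and $\mu_k=\mu_{k-1}$.

The rule for choosing between (M) and (F) is immaterial here. A V-O index at which the curvature test is passed will be called *regular*.

Let $\Phi_k=\max(\Phi_k^V,\Phi_k^O)$. Both $\phi_V$ and $\phi_O$ lie in $[\beta r,2r]$, and each iteration halves at most one threshold. This gives three facts.

- **(T1)** The threshold halved at a V-O index $k$ is still at least $\beta r_k$ afterwards.
- **(T2)** If $k$ is not a V-O index, then $r_k>\frac14\Phi_k$.
- **(T3)** $\Phi_k\ge(\Phi_1^V\Phi_1^O)^{1/2}\,2^{-k/2}$.

### 2.2. The search direction and step length

The index $k$ is now suppressed. The merit function is

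$$
M(v)=f(x)-c(x)^Ty^E+\frac1{2\mu}\|c(x)\|^2+\frac\nu{2\mu}\|c(x)+\mu(y-y^E)\|^2 .
$$

For a symmetric matrix $G$ and $d=(p,q)$, define $B_G(\mu)$ by

$$
d^TB_G(\mu)d=p^TGp+\big(\|Jp\|^2+\nu\|Jp+\mu q\|^2\big)/\mu .
$$

Both directions minimize a model $\nabla M^Td+\frac12d^TB_G(\mu)d$. Write $\hat v=(\hat x,\hat y)=v+d$, and let $\hat z$ be the gradient of the model with respect to $p$ at $d$.

The *local direction* uses $G=H$ and the constraints $\hat x_{\mathcal A_\epsilon}=0$. It is computed at a V-O index if the model is strictly convex on this subspace. It is selected if

$$
\hat x\ge0,\qquad \hat z_i\ge-r^\lambda\ \ (i\in\mathcal A_\epsilon),\qquad \nabla M^Td<0. \tag{2.1}
$$

In all other cases the *global direction* is used. It is defined by the constraints $\hat x\ge0$ and a convexified Hessian $G=\widehat H$. Write $B=B_H(\mu)$ and $\widehat B=B_{\widehat H}(\mu)$.

The next iterate is $v+\alpha d$ with $0<\alpha\le1$. The line search returns $\alpha=1$ whenever

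$$
M(\hat v)-M(v)\le\gamma_s\Big(\nabla M^Td+\tfrac12\chi\min\{0,\,d^TB_H(\mu_{k-1})d\}\Big), \tag{2.2}
$$

where $\chi=0$ at a V-O index and $\chi=1$ otherwise.

For either direction, the gradient of the model with respect to $q$ vanishes. Hence

$$
c+Jp=\mu(y^E-\hat y),\qquad \hat z=g+Gp-J^T\hat y,\qquad \nabla M^Td=\hat z^Tp-d^TB_G(\mu)d. \tag{2.3}
$$

The local direction has $\hat z_i=0$ for $i\notin\mathcal A_\epsilon$. The global direction has $\min(\hat x,\hat z)=0$.

## 3. Local Convergence

The following assumptions are in force for the rest of the paper.

**Assumption 3.1.** *The second derivatives of $f$ and $c$ are locally Lipschitz continuous. Moreover, $p^TH^*p>0$ for every $p\ne0$ with $J^*p=0$, $p_{\mathcal A_+}=0$ and $p_{\mathcal A_0}\ge0$.*

**Assumption 3.2.** *The matrices $\widehat H$ are uniformly bounded, and the matrices $\widehat H+J^TJ/\mu$ are uniformly positive definite. In addition, $\widehat H\succeq H$ and $\|y^*\|_\infty<y_{\max}$.*

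The first part of Assumption 3.2 is [3, Assumption 3.1]. The convexification of [3, Section 5.1] satisfies $\widehat H\succeq H$.

The analysis depends on the distinction between the sets

$$
\mathcal L=\{y:z_{\mathcal F}(x^*,y)=0\}\quad\text{and}\quad\mathcal Y=\{y\in\mathcal L:z_{\mathcal A}(x^*,y)\ge0\}.
$$

Here $\mathcal Y$ is the multiplier set of (NP), and $\mathcal L$ is the multiplier set when the active bounds become equalities. Let $\Pi$ be the orthogonal projection onto $\mathcal L$, and let $e(y)=y-\Pi y\in\operatorname{range}J^*_{\mathcal F}$. Define

$$
\rho(v)=\|(x-x^*,e(y))\|,\qquad \sigma(v)=\operatorname{dist}(\Pi y,\mathcal Y),\qquad \delta(v)=\operatorname{dist}(v,\{x^*\}\times\mathcal Y).
$$

Then $\delta^2=\rho^2+\sigma^2$. Near $y^*$, the set $\mathcal Y$ coincides with $y^*+\mathcal T$, where

$$
\mathcal T=\{w:\ J_{\mathcal F}^{*T}w=0,\ \ J_{\mathcal A_0}^{*T}w\le0\}.
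$$

Thus $\sigma$ vanishes near $v^*$ if and only if

$$
\operatorname{rank}J^*_{\mathcal F\cup\mathcal A_0}=\operatorname{rank}J^*_{\mathcal F}. \tag{R}
$$

One published result is used in the proofs. Under Assumption 3.1, the error bound

$$
r(v)\asymp\delta(v) \tag{3.1}
$$

holds for all $v$ near $v^*$ (see [7, 10]).

Assumption 3.1 applied to $-p$, together with compactness and continuity, provides a constant $C_0$ such that, near $v^*$,

$$
p^THp+C_0\big(\|Jp\|^2+\|p_{\mathcal A_+}\|^2\big)\ge\|p\|^2/C_0\quad\text{whenever } p_{\mathcal A}\le0. \tag{3.2}
$$

(The use of $-p$ is taken from [3, Lemma 4.9].) By (3.1), $\mathcal A_\epsilon(v,\mu)=\mathcal A$ if $v$ is near $v^*$ and $\mu$ is small. By (3.2), the curvature test is therefore passed near $v^*$ when $\mu_{k-1}$ is small. For the same reason, a local direction is computed at every regular index near $v^*$.

### 3.1. Properties of a single step

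Let $a=\|x-x^*\|$ and $u=\hat x-x^*$. For any $\bar y$ near $y^*$, Taylor expansions in (2.3) give

$$
\begin{aligned}
\hat z-z(x^*,\bar y)&=Gu-J^T(\hat y-\bar y)+(G-H)(x^*-x)+O(a^2+a\|y-\bar y\|),\\
Ju&=\mu(y^E-\hat y)+O(a^2).
\end{aligned}\tag{3.3}
$$

For small $d$, they also give

$$
z(\hat v)=\hat z-(G-H)p+O(\|p\|\|d\|),\qquad c(\hat x)=\mu(y^E-\hat y)+O(\|p\|^2). \tag{3.4}
$$

Let $\ell=c(\hat x)-c-Jp=O(\|p\|^2)$. Substituting (2.3) in $M$ yields

$$
M(\hat v)-M(v)=\nabla M^Td+\tfrac12d^TBd-q^T\ell+\frac{1+\nu}{2\mu}\|\ell\|^2+O(\|p\|^3).
$$

In each application below, $\|d\|$ and $\|p\|^2/\mu$ are $o(1)$, so that

$$
M(\hat v)-M(v)=\nabla M^Td+\tfrac12d^TBd+o(\|p\|^2). \tag{3.5}
$$

The first lemma shows that a local direction reduces $\rho$ but has almost no effect on $\sigma$. Its first two estimates are of a standard type (cf. [6, 10, 14]).

**Lemma 3.1.** *At a regular index with $v$ near $v^*$, the local direction satisfies*

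$$
\|d\|\lesssim\rho,\qquad \rho(\hat v)\lesssim\mu\rho,\qquad \|\Pi\hat y-\Pi y\|\lesssim\rho^{2-\gamma},
$$

*where $\rho=\rho(v)$. Moreover,*

$$
[H(x^*,\Pi y)u]_{\mathcal F}=J_{\mathcal F}^{*T}e(\hat y)+O(\rho^2),\qquad J^*u=-\mu q+O(\rho^2). \tag{3.6}
$$

**Proof.** Here $y^E=y$, $u_{\mathcal A}=0$ and $\mu=r^\gamma\gtrsim\rho^\gamma$. Let $w=\hat y-\Pi y$ and $b=Ju+\mu w$. With $\bar y=\Pi y$, (3.3) gives $[Hu-J^Tw]_{\mathcal F}=O(\rho^2)$ and $b=O(\mu\rho)$. Multiplying the first relation by $u_{\mathcal F}$ and eliminating $w$ gives

$$
u^THu+\|Ju\|^2/\mu=b^TJu/\mu+O(\rho^2\|u\|).
$$

By (3.2) and Young's inequality, $\|u\|^2+\|Ju\|^2/\mu\lesssim\mu\rho^2$. Hence $\|w\|\lesssim\rho$ and $\|d\|\lesssim\rho$. Replacing $H$ and $J$ by their values at $(x^*,\Pi y)$ now introduces errors $O(\rho^2)$, which proves (3.6).

Write $u=u'+u''$, with both terms supported on $\mathcal F$, $J^*u'=0$, and $\|u''\|\lesssim\|J^*u\|\lesssim\mu\rho$. Multiplying the first equation of (3.6) by $u'_{\mathcal F}$ and using (3.2) gives $\|u'\|\lesssim\|u''\|+\rho^2$. Thus $\|u\|\lesssim\mu\rho$. As $J_{\mathcal F}^{*T}$ is injective on $\operatorname{range}J^*_{\mathcal F}$, the same equation gives $\|e(\hat y)\|\lesssim\mu\rho$.

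Finally, $J^*u\in\operatorname{range}J^*_{\mathcal F}$. Projecting the second equation of (3.6) onto $\operatorname{null}J_{\mathcal F}^{*T}$ gives $\|\Pi\hat y-\Pi y\|\lesssim\rho^2/\mu\lesssim\rho^{2-\gamma}$. ∎

**Lemma 3.2.** *There is a constant $K\ge2$ with the following property. At a regular index with $v$ near $v^*$, the local direction is selected and $\alpha=1$ if any of these conditions holds:*

(a) $\max(\|x-x^*\|,\|p\|)\ge Kr^{1+\gamma/2}$;

(b) $\delta(\hat v)\le\delta(v)/K$;

(c) $x_{\mathcal A}=0$ *and* $\rho(v)>0$.

**Proof.** Let $\bar y$ be the projection of $\hat y$ onto $\mathcal Y$, and let $\bar z=z(x^*,\bar y)\ge0$. Lemma 3.1 and (3.3) give $\hat x_{\mathcal F}>0$ and $\hat z=\bar z+O(r)$. As $\lambda<1$, the first two tests in (2.1) are passed. Define

$$
N^2=\|p\|^2+\|Jp\|^2/\mu+\mu\|q\|^2,\qquad D=d^TBd-\bar z^Tp,\qquad E=(\hat z-\bar z)^Tp .
$$

Then $\nabla M^Td=E-D$ by (2.3). Since $p_{\mathcal A}=-x_{\mathcal A}\le0$, it holds that $-\bar z^Tp\gtrsim\|p_{\mathcal A_+}\|$. Thus $d^TBd\le D$, and (3.2) gives $D\gtrsim N^2$.

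Lemma 3.1 implies $\|d\|\ge\rho/2$, so $\|u\|+ar\lesssim\mu\|d\|\le\sqrt\mu N$. By (3.3),

$$
|E|\lesssim\delta(\hat v)\|Jp\|+(\|u\|+ar)\|p\|\lesssim\sqrt\mu\,\delta(\hat v)N+\sqrt\mu N^2 .
$$

In case (a), $N\ge\|p\|\ge\frac12K\sqrt\mu\,r\gtrsim K\sqrt\mu\,\delta(\hat v)$. In case (b), $N\ge\sqrt\mu\|d\|\ge\frac12\sqrt\mu\,\delta(v)\ge\frac12K\sqrt\mu\,\delta(\hat v)$. In case (c), $d\neq0$, and $E=0$ because $p_{\mathcal A}=0$ and $\hat z_{\mathcal F}=\bar z_{\mathcal F}=0$.

In all three cases, $N>0$ and $|E|\lesssim(K^{-1}+\sqrt\mu)N^2$. For $K$ large this gives $\nabla M^Td<0$ and, by (3.5),

$$
M(\hat v)-M(v)-\gamma_s\nabla M^Td\le-(\tfrac12-\gamma_s)D+|E|+o(N^2)<0 .\qquad∎
$$

The next lemma shows that a global direction makes superlinear progress when the primal error is small, regardless of the convexification.

**Lemma 3.3.** *Let $v$ be near $v^*$, and suppose that $\delta(v)+\|y-y^E\|\lesssim R$ and $\mu\asymp R^\gamma$ for some small $R>0$. If the index is not a V-O index, suppose also that $\mu_{k-1}$ is small. Then the global direction satisfies (2.2), and*

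$$
\|p\|+r(\hat v)\lesssim a+R^{1+\gamma/2},\qquad \|q\|\lesssim R+aR^{-\gamma/2}.
$$

**Proof.** If $J^*s=0$, then $\|Js\|^2/\mu\lesssim a^2\|s\|^2/\mu=o(\|s\|^2)$. By Assumption 3.2, $\widehat H$ is uniformly positive definite on $\operatorname{null}J^*$. As $\widehat H$ is bounded, $C_0$ may be increased so that

$$
\widehat H+C_0J^TJ\succeq I/C_0. \tag{3.7}
$$

For every $\bar y\in\mathcal Y$, complementarity gives

$$
(\hat z-z(x^*,\bar y))^Tu=-\hat z^Tx^*-z(x^*,\bar y)^T\hat x\le0. \tag{3.8}
$$

Choose $\bar y$ nearest to $y$, and let $w=\hat y-\bar y$ and $b=Ju+\mu w$. By (3.3) and (3.8), $b=O(\mu R)$ and

$$
u^T\widehat Hu+\|Ju\|^2/\mu\le b^TJu/\mu+O(a\|u\|).
$$

Now (3.7) gives $\|u\|+\|Ju\|/\sqrt\mu\lesssim a+\sqrt\mu R$, and so $\|w\|\lesssim R+a/\sqrt\mu$. These bounds and (3.4) prove the estimates.

Since $\hat z^Tp=-\hat z^Tx\le0$, (2.3) gives $\nabla M^Td\le-d^T\widehat Bd\le-\|p\|^2/C_0$. It follows from (3.5) and $\gamma_s<\frac12$ that

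$$
M(\hat v)-M(v)\le\gamma_s\nabla M^Td-\tfrac12p^T(\widehat H-H)p .
$$

This proves (2.2) if $\chi=0$. If $\chi=1$, then (2.2) follows because (3.7) implies $d^TB_H(\mu_{k-1})d\ge-p^T(\widehat H-H)p$. ∎

### 3.2. The upper bound

Given a regular index $j$, let $l\ge j$ be the first index at which a global direction is used, with $l=\infty$ allowed. The iterations $j,\dots,l$ form a *cycle*.

**Lemma 3.4.** *If $v_j$ is near $v^*$, then $\sum_{k=j}^l\|v_{k+1}-v_k\|\lesssim r_j$. If $l<\infty$, then step $l$ is a unit step, $r_{l+1}\lesssim r_j^{1+\gamma/2}$, and $l+1$ is regular. If, in addition, $l$ is not a V-O index, then*

$$
r_l\asymp r_{l-1},\qquad \mu_l\asymp r_l^\gamma,\qquad y_l^E\in\{y_{l-1},y_l\}. \tag{3.9}
$$

**Proof.** For $j\le k<l$, Lemma 3.1 and the convexity of $\rho$ give $\rho_{k+1}\le(1-\frac12\alpha_k)\rho_k$. Hence

$$
\|v_{k+1}-v_k\|\lesssim\alpha_k\rho_k\le2(\rho_k-\rho_{k+1}).
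$$

By induction, the local steps have total length $O(r_j)$, the iterates stay near $v^*$, and the curvature tests are passed. In particular, $r_k\lesssim r_j$ for $j\le k\le l$.

Let $l<\infty$. If $l$ is a V-O index, put $R=r_l$. The local direction was rejected, so $\|x_l-x^*\|\lesssim R^{1+\gamma/2}$ by Lemma 3.2(a).

Otherwise put $R=r_{l-1}$. Then $r_l\lesssim R$ by Lemma 3.1, and $r_l\gtrsim R$ by (T1) and (T2). The updates (M) and (F) give (3.9). Again $\|x_l-x^*\|\lesssim R^{1+\gamma/2}$. This follows from Lemma 3.1 if $\alpha_{l-1}=1$, and from Lemma 3.2(a) if $\alpha_{l-1}<1$.

In both cases Lemma 3.3 gives a unit step of length $O(R)$ with $r_{l+1}\lesssim R^{1+\gamma/2}$. As $\Phi_{l+1}\ge\beta R$ by (T1), the index $l+1$ is regular by (T2). ∎

**Theorem 3.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that $v_{k_0}$ is sufficiently close to $v^*$ for some regular index $k_0$. Then $v_k\to v_\infty\in\{x^*\}\times\mathcal Y$, with $\|v_k-v_\infty\|\asymp r_k$ for $k\ge k_0$. Moreover:*

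(i) *The root factor is at most $1/\sqrt2$. It equals $1/\sqrt2$ if infinitely many indices are not V-O indices.*

(ii) *If* (R) *holds, then $\|v_{k+1}-v_\infty\|\lesssim\|v_k-v_\infty\|^{1+\gamma}$ for $k\ge k_0$.*

**Proof.** Apply Lemma 3.4 to successive cycles. The iterates remain near $v^*$, and the residual at the start of the $i$th cycle is at most $2^{-(1+\gamma/4)^{i-1}}$. For every $j\ge k_0$,

$$
\sum_{k\ge j}\|v_{k+1}-v_k\|\lesssim r_j,\qquad\text{and hence}\qquad r_k\lesssim r_j\quad(k\ge j). \tag{3.10}
$$

Indeed, any regular index may be taken as the start of a cycle, and (3.9) covers the other indices. In particular, $v_k$ converges.

If $\Phi^V$ was last halved before iteration $k$ at an index $j\ge k_0$, then $\Phi_k^V\ge\beta r_j\gtrsim r_k$. If there is no such index, then $\Phi_k^V=\Phi_{k_0}^V$. The same holds for $\Phi^O$. Let $N_k$ count the indices in $[k_0,k)$ that are not V-O indices. With constants that may depend on the run,

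$$
r_k^2\le C\,\Phi_k^V\Phi_k^O=C'\,2^{-k+N_k}. \tag{3.11}
$$

Each index counted by $N_k$ ends a cycle. If $l$ is the last of them, then (T2) and (T3) give

$$
C''2^{-k/2}\le r_l\lesssim2^{-(1+\gamma/4)^{N_k-1}}
$$

for some $C''>0$. Thus $N_k=O(\log k)$, and (3.11) gives $\limsup r_k^{1/k}\le1/\sqrt2$. By (3.1) and (3.10), $\delta(v_\infty)=0$ and $\|v_k-v_\infty\|\asymp r_k$. The equality case of (i) follows from (T2) and (T3).

If (R) holds, then $\delta=\rho$ near $v^*$. At a regular index, Lemmas 3.1 and 3.2(b) give a unit local step with $r_{k+1}\lesssim r_k^{1+\gamma}$. The next index is regular by (T1) and (T2), which proves (ii). ∎

The hypotheses of [3, Section 4] supply an index $k_0$ of the required kind (see [3, Lemma 4.2(iv)]).

## 4. Lower Bounds

In this section $H^*$ is positive definite and (R) fails. Every starting point near $v^*$ then gives a regular first index, so Theorem 3.1 applies. For $\kappa>0$, define

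$$
\mathcal K_\kappa=\{v:\ x\ge0,\ \min(\|x-x^*\|,\sigma(v))>\kappa\delta(v)\},\qquad
\mathcal K'_\kappa=\{v\in\mathcal K_\kappa:\ \|e(y)\|>\kappa\delta(v)\}.
$$

These sets are open relative to $\{x\ge0\}$. Neighborhoods of $v^*$ may now depend on $\kappa$ and the initial thresholds, but the constants implicit in $\lesssim$ do not.

The argument has two steps. From a point of $\mathcal K_\kappa$, local steps leave $\sigma$ almost unchanged until $\rho$ vanishes or both thresholds are exhausted. The global step that follows returns the iterate to $\mathcal K_\kappa$. The next condition, which is used only where stated, prevents $\rho$ from vanishing.

**Assumption 4.1 (coupling).** *The only vector $u$ such that*

$$
u_{\mathcal A_+}=0,\qquad u_{\mathcal A_0}\ge0,\qquad J_{\mathcal F}^{*T}J^*u=0,\qquad [H^*u]_{\mathcal F}=0
$$

*is $u=0$. Moreover, $\widehat H_{\mathcal F}=H_{\mathcal F}$ near $v^*$.*

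Since $\widehat H-H\succeq0$, the last requirement implies that $\widehat H$ and $H$ have the same rows with indices in $\mathcal F$.

### 4.1. Recurrence of the stall

The first lemma shows that a global step leaves a sign violation comparable to the whole remaining error. It uses the monotonicity inequality (3.8), which also underlies the proximal analysis of multiplier methods [11].

**Lemma 4.1.** *There is a constant $\kappa_0>0$ with the following property. Let $v$ be near $v^*$, with $\sigma=\sigma(v)>0$ and*

$$
\mu\asymp\sigma^\gamma,\qquad \|x-x^*\|=o(\mu\sigma),\qquad \|y-\Pi y\|+\|y^E-\Pi y\|=o(\sigma).
$$

*Then the global direction gives $\hat v\in\mathcal K_{\kappa_0}$ and $\delta(\hat v)\asymp\sigma^{1+\gamma}$. Under Assumption 4.1, $\hat v\in\mathcal K'_{\kappa_0}$.*

**Proof.** Put $h=\mu\sigma$. The estimates of Lemma 3.3 with $R=\sigma$ give $\delta(\hat v)=o(\sigma)$ and $\|q\|\lesssim\sigma$. Hence $\|y^E-\hat y\|\asymp\sigma$. Both $y^E$ and $\hat y$ lie within $o(\sigma)$ of $\mathcal L$, so $J_{\mathcal F}^{*T}(y^E-\hat y)=o(\sigma)$. The second equation of (3.3) now gives

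$$
\|J^*u\|\asymp h,\qquad J_{\mathcal F}^{*T}J^*u=o(h). \tag{4.1}
$$

Let $\bar y$ be the projection of $\hat y$ onto $\mathcal Y$, and let $w=\hat y-\bar y$. By (3.3),

$$
\hat z-z(x^*,\bar y)=\widehat Hu-J^{*T}w+o(h). \tag{4.2}
$$

As $\widehat H\succeq H$ and $H^*\succ0$, inequality (3.8) implies

$$
\|u\|^2\lesssim w^TJ^*u+o(h)\|u\|. \tag{4.3}
$$

By (3.1), (3.4) and (4.1), $\|w\|\le\delta(\hat v)\lesssim\|u\|+h\lesssim\|u\|$. Then (4.3) gives $\|u\|\lesssim h$, so that $\|u\|\asymp\delta(\hat v)\asymp h$.

Write $w=(\Pi\hat y-\bar y)+e(\hat y)$. The first term has norm $\sigma(\hat v)$. The second lies in $\operatorname{range}J^*_{\mathcal F}$ and has norm $O(h)$. From (4.1) and (4.3),

$$
h^2\lesssim\sigma(\hat v)\,h+o(h^2).
$$

Thus $\sigma(\hat v)\gtrsim h$, which proves the first assertion.

For the second, note that $u_{\mathcal A_0}\ge0$. Also $\hat x_{\mathcal F}>0$ and $\hat z_{\mathcal A_+}>0$, so $\hat z_{\mathcal F}=0$ and $u_{\mathcal A_+}=0$. Under Assumption 4.1, (4.2) gives $[H^*u]_{\mathcal F}=J_{\mathcal F}^{*T}e(\hat y)+o(h)$. By compactness and (4.1),

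$$
\|u\|\lesssim\|[H^*u]_{\mathcal F}\|+\|J_{\mathcal F}^{*T}J^*u\|\lesssim\|e(\hat y)\|+o(h).
$$

Hence $\|e(\hat y)\|\gtrsim h$. ∎

**Lemma 4.2.** *After $\kappa_0$ is reduced if necessary, fix $\kappa\in(0,\kappa_0]$. Consider a cycle that starts near $v^*$ with*

$$
v_j\in\mathcal K_\kappa\quad\text{and}\quad r_j=o(\Phi_j). \tag{4.4}
$$

(i) *It holds that $j<l<\infty$, all steps are unit steps, and $\sigma_k\ge\frac12\sigma_j$ for $j\le k\le l$.*

(ii) *If $y_l\notin\mathcal L$, then $l$ is not a V-O index.*

(iii) *It holds that $r_{l+1}\asymp r_l^{1+\gamma}$, and (4.4) is satisfied at $l+1$.*

(iv) *If Assumption 4.1 holds and $v_j\in\mathcal K'_\kappa$, then $y_l\notin\mathcal L$ and $v_{l+1}\in\mathcal K'_\kappa$.*

**Proof.** Step $j$ is a unit local step by Lemma 3.2(a). Afterwards $x_{\mathcal A}=0$. By Lemma 3.2(c), unit local steps continue until either $\rho_k=0$ or $k$ is not a V-O index. In the first case the local direction is zero and fails (2.1), so either event ends the cycle. This proves (ii).

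By Lemma 3.1, $\rho_{k+1}\le\frac12\rho_k$ for $j\le k<l$. The total displacement of $\Pi y_k$ is therefore $O(\rho_j^{2-\gamma})=o(\sigma_j)$, and $\sigma_k\ge\frac12\sigma_j$. The residual stays bounded away from zero while each local iteration halves a threshold, so $l<\infty$ by (T1). This proves (i).

If $l$ is a V-O index, then $\rho_l=0$ and Lemma 4.1 applies at $v_l$. Otherwise, (4.4) and (T2) give

$$
\rho_{l-1}\le2^{j-l+1}\rho_j=o(2^{j-l}\Phi_j)=o(\Phi_l)=o(r_l).
$$

Thus $\sigma_l\asymp r_l$. By Lemma 3.1 and (3.9),

$$
\rho_l\lesssim\mu_{l-1}\rho_{l-1}=o(\mu_l\sigma_l),\qquad \|y_l^E-\Pi y_l\|\lesssim\rho_{l-1}=o(\sigma_l),
$$

so Lemma 4.1 applies in this case too. Part (iii) follows, because $\Phi_{l+1}\gtrsim r_l$ by (T1) and (3.9).

For (iv), suppose that $j\le k<l$ and $\|e(y_k)\|\ge\kappa\rho_k>0$. Then

$$
\|q_k\|\ge\|e(y_k)\|-\|e(y_{k+1})\|\ge\tfrac12\kappa\rho_k .
$$

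As $\rho_k=o(\mu_k)$, the second equation of (3.6) gives $\|u\|\gtrsim\kappa\mu_k\rho_k$, and hence $\rho_k^2=o(\|u\|)$. The first equation and $H^*\succ0$ give $\|u\|\lesssim\|e(y_{k+1})\|$. Therefore $\|e(y_{k+1})\|\ge\kappa_0\rho_{k+1}>0$ for a constant $\kappa_0$ independent of $\kappa$. By induction $y_l\notin\mathcal L$, and Lemma 4.1 gives $v_{l+1}\in\mathcal K'_\kappa$. ∎

For a QP, the coupling condition can be replaced by a measure argument.

**Lemma 4.3.** *Let* (NP) *be a strictly convex QP with $J^*_{\mathcal F}\ne0$, and let $\widehat H=H$. For almost every $v_1\in\mathcal K_\kappa$ near $v^*$, no $y_k$ lies in $\mathcal L$.*

**Proof.** By Lemma 4.2, applied to successive cycles, all steps are unit steps. After each step there is a set $S$ such that $z_S(\hat v)=0$ and $\hat x$ vanishes outside $S$. For this $S$, the vector $\hat x$ is an affine function of $\hat y$, and $c(\hat x)=Q_S\hat y+b_S$ with $Q_S=J_SH_S^{-1}J_S^T\succeq0$. By (2.3),

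$$
\hat y=T_{S,\mu}(y^E):=(I+Q_S/\mu)^{-1}(y^E-b_S/\mu).
$$

Fix $x_1$. Each $r_k$ then equals $\|Wy_k+w_0\|$ for one of finitely many pairs $(W,w_0)$. Every index that is not a V-O index follows a V-O index. The updates of Section 2.1 therefore show that $y_{k+1}$ is obtained from $y_k$ or $y_{k-1}$ by one of finitely many maps

$$
y\mapsto T_{S,\mu(y)}(y)\quad\text{or}\quad y\mapsto T_{S',\mu(y)/2}\big(T_{S,\mu(y)}(y)\big),\qquad \mu(y)=\|Wy+w_0\|^\gamma .
$$

Each map is real analytic on $\Omega=\{y:Wy+w_0\ne0\}$. With $\tau=1/\mu(y)$, it has the form $P(\tau)y+b(\tau)$, where $P$ and $b$ are analytic on $[0,\infty)$, $P(\tau)$ is nonsingular, and $P(0)=I$. Its Jacobian is

$$
P(\tau)+\big(P'(\tau)y+b'(\tau)\big)\nabla\tau^T .
$$

If $W=0$, this matrix is nonsingular. Otherwise, given $y\in\Omega$, choose $s$ with $Ws\ne0$ and $(Wy+w_0)^TWs\ge0$. The ray $y+ts$, $t\ge0$, stays in $\Omega$. Along it, $\tau\to0$ and $\|\nabla\tau\|=O(t^{-1-\gamma})$, so the Jacobian tends to $I$.

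The Jacobian determinant is thus analytic and not identically zero on any component of $\Omega$, so it vanishes only on a null set. By the inverse function theorem, preimages of null sets under each map are null.

The set $\mathcal L$ is null because $J^*_{\mathcal F}\ne0$. There are countably many finite compositions of the maps, so the set of $y_1$ sent into $\mathcal L$ by some composition is null. The corresponding set of pairs $(x_1,y_1)$ is a Borel set, and Fubini's theorem completes the proof. ∎

### 4.2. The exact rate

**Theorem 4.1.** *Let Assumptions 3.1 and 3.2 hold. Suppose that $H^*\succ0$ and that* (R) *fails. For every $\kappa>0$ there is a neighborhood $U$ of $v^*$ with the following properties.*

(i) *For every $v_1\in U\cap\mathcal K_\kappa$, the iterates converge, but not Q-superlinearly.*

(ii) *If Assumption 4.1 holds, then every $v_1\in U\cap\mathcal K'_\kappa$ gives*

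$$
\begin{gathered}
\limsup_{k\to\infty}\|v_k-v_\infty\|^{1/k}=2^{-1/2},\qquad
\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}=2^{-(1+\gamma)/2},\\
\inf_k\,2^{(1+\gamma)k/2}\,r_k>0 .
\end{gathered}\tag{4.5}
$$

(iii) *If* (NP) *is a QP, $J^*_{\mathcal F}\ne0$ and $\widehat H=H$, then (4.5) holds for almost every $v_1\in U\cap\mathcal K_\kappa$.*

**Proof.** It suffices to consider $\kappa\le\kappa_0$. Condition (4.4) holds at $j=1$. By Lemma 4.2, there are infinitely many cycles, and each satisfies (4.4). At the start $j$ of any cycle, Theorem 3.1 and Lemma 4.2(i) give

$$
\|v_{j+1}-v_\infty\|\ge\sigma_{j+1}\ge\tfrac12\kappa\delta_j\gtrsim\kappa\|v_j-v_\infty\|,
$$

which proves (i).

In cases (ii) and (iii), Lemmas 4.2 and 4.3 show that no cycle ends at a V-O index. The first equality of (4.5) follows from Theorem 3.1(i).

Every step satisfies $\|x_{k+1}-x^*\|\lesssim r_k^{1+\gamma}$, by Lemmas 3.1 and 4.2(iii). Conversely, at the end $l$ of a cycle, (T2), (T3) and Lemma 4.2(iii) give

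$$
\min(\|x_{l+1}-x^*\|,\sigma_{l+1})\ge\kappa\delta_{l+1}\ge C\,2^{-(1+\gamma)l/2}
$$

with $C>0$ independent of $l$. This proves the second equality. The last assertion of (4.5) follows because $r_k\gtrsim\sigma_k\ge\frac12\sigma_{l+1}$ throughout the next cycle. ∎

By (4.5), reaching $r_k\le\tau$ takes at least $\frac2{1+\gamma}\log_2(1/\tau)-O(1)$ iterations for every small $\tau$.

Let $\omega$ be the fraction of the unit ball of $\operatorname{null}J_{\mathcal F}^{*T}$ occupied by $\mathcal T$. As (R) fails, $\mathcal T$ lies in a half-space of this null space, so $\omega\le\frac12$. Moreover, $\omega=0$ if $\dim\mathcal Y<\dim\mathcal L$, which includes the case of a unique multiplier.

**Corollary 4.1.** *Suppose that $J^*_{\mathcal F}\ne0$ and that the problem satisfies the hypotheses of Theorem 4.1(ii) or (iii). Choose $v_1$ uniformly from $\{v:x\ge0,\ \|v-v^*\|\le\varepsilon\}$. As $\varepsilon\to0$, the probability of (4.5) tends to $1-\omega$.*

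**Proof.** Near $v^*$, the sets $\mathcal K_\kappa$ and $\mathcal K'_\kappa$ are cones with apex $v^*$. As $\kappa\downarrow0$, they increase, up to null sets, to $\{v:x\ge0,\ \Pi y\notin\mathcal Y\}$. By rotational symmetry in $y$, this set has probability $1-\omega$. Theorem 4.1 shows that the lower limit of the probability is at least $1-\omega$.

Suppose instead that $\operatorname{dist}(\Pi y_1,\mathcal L\setminus\mathcal Y)>\kappa\|v_1-v^*\|$. By Lemma 3.1, successive unit local steps move $\Pi y$ by $O(\rho_1^{2-\gamma})$ in total. For small $\varepsilon$ they therefore keep $\sigma=0$. The proof of Theorem 3.1(ii) shows inductively that these steps are taken and that convergence is superlinear. The probability of this event tends to $\omega$ as $\kappa\downarrow0$. ∎

**Corollary 4.2.** *Consider a strictly convex QP for which $J$ has full row rank and $J_{\mathcal F}\ne0$. Let $\widehat H=H$, and take $y_{\max}>\|y^*\|_\infty$ for each KKT pair considered. Then `pdSQP2` converges superlinearly from all starting points near every KKT pair if and only if the linear independence constraint qualification (LICQ) holds.*

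**Proof.** The LICQ states that $J_{\mathcal F}$ has full row rank, which implies (R). If it fails, there is a $w$ with $J_{\mathcal F}^Tw=0$ and $J_{\mathcal A}^Tw\ne0$, so $\mathcal Y\ne\mathcal L$. The set $\mathcal Y$ then has a boundary point relative to $\mathcal L$, and (R) fails at that multiplier. Now apply Theorems 3.1(ii) and 4.1(iii). ∎

### 4.3. An explicit example

Consider the problem

$$
\begin{array}{ll}
\text{minimize}&\tfrac12\big(x_1^2+x_2^2+(x_3-1)^2\big)\\
\text{subject to}&x_1-x_2=0,\quad x_1+x_2+x_3-1=0,\quad x\ge0 .
\end{array}\tag{4.6}
$$

Here $H=I$, the equality constraints are independent, and $(\frac14,\frac14,\frac12)$ is strictly feasible. At the solution $x^*=(0,0,1)$,

$$
z(x^*,y)=(-y_1-y_2,\ y_1-y_2,\ -y_2).
$$

Hence $\mathcal L=\mathbb R\times\{0\}$ and $\mathcal Y=\{0\}$. The conditions in Assumption 4.1 are $u_1,u_2\ge0$, $u_1+u_2+u_3=0$ and $u_3=0$, which force $u=0$. With $\widehat H=I$, the rates (4.5) hold on an open set of starting points whose limiting proportion is one.

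These runs satisfy the hypotheses of [3, Theorem 4.4], with the set $\Lambda(x^*)$ of that paper equal to $\{0\}$. That theorem is therefore false as stated. The difficulty lies in [3, Lemma 4.7]. Its proof applies a sensitivity theorem to the equality-constrained problem, which bounds the distance to $\mathcal L$. This is then used as a bound on the distance to $\Lambda(x^*)\subseteq\mathcal Y$.

The first stall can be checked by hand. The default parameters of [3] include $\gamma=0.5$, $\lambda=0.2$, $\mu_0=10^{-4}$, $\beta=10^{-5}$ and $\Phi_1^V=\Phi_1^O=10^3$. Start at $x=x^*$ and $y=(t,t)$, with $t=10^{-5}$. While local steps are taken, $\mu_k=\mu_0$, and for $k\ge2$,

$$
v_k=\big((0,0,1+s_k),\ (t,s_k)\big),\qquad s_k=t\Big(\frac{\mu_0}{1+\mu_0}\Big)^{k-1}.
$$

The bound multipliers are at least $-2t$, whereas (2.1) tolerates $-0.1$. Each step is nonzero and minimizes the strictly convex quadratic $M$ on the current face, so it is accepted with $\alpha=1$. The measures $\phi_V$ and $\phi_O$ rapidly approach $10^{-10}$ and $10^{-5}$. There are thus $\lfloor\log_210^{13}\rfloor=43$ halvings of $\Phi^V$, followed by $\lfloor\log_210^8\rfloor=26$ halvings of $\Phi^O$. The error in the first multiplier is unchanged for 69 iterations.

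## 5. A Modified Acceptance Test

During a stall, a very small primal step is accepted together with a significant sign violation. This combination can be excluded directly. Let $\theta=\sqrt{1+\gamma}$, so that $1<\theta<1+\gamma/2$, and add to (2.1) the requirement

$$
\|p\|\ge r^\theta\qquad\text{or}\qquad \hat z_i\ge-r^\theta\ \ \text{for all } i\in\mathcal A_\epsilon. \tag{5.1}
$$

Selected local directions are still descent directions and still occur only at V-O indices. These are the properties of local directions used in the global analysis of [3, Section 3].

**Theorem 5.1.** *Let Assumptions 3.1 and 3.2 hold, and suppose that the modified algorithm has a regular index $k_0$ with $v_{k_0}$ sufficiently close to $v^*$. Then $r_{k+2}\lesssim r_k^\theta$ for $k\ge k_0$, and $v_k$ converges to a point of $\{x^*\}\times\mathcal Y$ with R-order at least $(1+\gamma)^{1/4}$. If* (R) *holds, the Q-order is at least $1+\gamma$.*

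**Proof.** There are three cases at a regular index $k$.

*Case 1: the local direction is rejected.* Its primal part satisfies $\|p\|<r_k^\theta$, since otherwise Lemma 3.2(a) would show that all tests are passed. Lemma 3.1 gives $\|x_k-x^*\|\lesssim r_k^\theta$, and Lemma 3.3 gives $r_{k+1}\lesssim r_k^\theta$.

*Case 2: it is selected and the second alternative of (5.1) holds.* By (3.4) and Lemma 3.1, $r(\hat v)\lesssim r_k^\theta$. Lemma 3.2(b) gives a unit step, so $r_{k+1}\lesssim r_k^\theta$.

*Case 3: it is selected and $\|p\|\ge r_k^\theta$.* Lemma 3.2(a) gives a unit step, so $r_{k+1}\lesssim r_k$ and $\rho_{k+1}\lesssim r_k^{1+\gamma}$.

In Cases 1 and 2 the next index is regular, by (T1) and (T2). Suppose that Case 3 holds at $k$. If $k+1$ is not a V-O index, the proof of Lemma 3.4 shows that $r_{k+2}\lesssim r_{k+1}^{1+\gamma/2}$ and that $k+2$ is regular. If Case 1 or 2 holds at $k+1$, then $r_{k+2}\lesssim r_{k+1}^\theta$. If Case 3 holds again, then

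$$
r_{k+1}^\theta\le\|p_{k+1}\|\lesssim\rho_{k+1}\lesssim r_k^{\theta^2},
$$

so that $r_{k+1}\lesssim r_k^\theta$.

Thus $r_{k+1}\lesssim r_k$ and $r_{k+2}\lesssim r_k^\theta$ at every index. By Lemmas 3.1 and 3.3, each step has length $O(r_k^{1-\gamma/2})$. Summing these lengths shows inductively that the iterates stay near $v^*$, and that they converge with R-order at least $\sqrt\theta$.

If (R) holds, then $\delta(\hat v)\lesssim r^{1+\gamma}$ for the local direction. By (3.4), $\hat z_i\ge-O(r^{1+\gamma})$ for $i\in\mathcal A$. Hence (5.1) always holds, and Theorem 3.1(ii) applies. ∎

## 6. Conclusions

Under second-order sufficiency and Assumption 3.2, the worst-case local root factor of `pdSQP2` is exactly $1/\sqrt2$. The constant arises because two thresholds must be exhausted before the signs of the multipliers are corrected, and each iteration halves only one of them. When the Lagrangian Hessian is positive definite, the rank condition (R) is necessary and sufficient for Q-superlinear convergence from all nearby starting points.

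These results concern exact arithmetic. In floating-point arithmetic a stall may end early if the local direction rounds to zero, and that effect has not been studied here. The test (5.1) removes the long stalls without relying on rounding. It is not claimed that the resulting order is optimal.
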